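# An Effective Number of Pathways Governs the Least Sharpness of Multi-Pathway Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Lee (2026) showed that splitting a target equally among $H$ parallel pathways of depth $L$ lowers sharpness by the factor $H^{2/L-1}$. Their theorem compares aligned, depth-balanced minima of networks with square layers. We remove all three restrictions. For arbitrary widths and targets, we prove that the least sharpness over all global minima is at least $\mathcal H_q^{2/L-1}$ times the single-pathway value. Here $\mathcal H_q\le H$ is an effective number of pathways, defined by covering the $q$-th power of the target spectrum with orthogonal projections, and $q=(2L-2)/(L-2)$. The bound is exact for wide pathways, and it is exact at all widths for isotropic targets. In general it is tight up to the factor $\min\{H^{1/L},\kappa^{2/L},N/(N-r)\}$, where $N$ is the total width and $r,\kappa$ are the rank and condition number of the target. With narrow pathways, every aligned minimum can be polynomially sharper than the optimum. For wide pathways we also give the exact optimum under unequal depths and any positive definite input covariance.

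## 1 Introduction

A minimum is linearly stable for Gradient Descent (GD) with step size $\eta$ only if its sharpness, the largest Hessian eigenvalue, is at most $2/\eta$ (Wu et al., 2018). Practical training often runs near this limit (Cohen et al., 2021). The least sharpness among the global minima of an architecture therefore sets the largest step size at which any of them is stable.

Kim and Lee (2026) recently showed that parallelism lowers this quantity in Deep Linear Networks (DLNs). If the target has top singular value $\sigma_1$, one pathway of depth $L$ needs sharpness $S_1=L\sigma_1^{2-2/L}$. By their Theorem 4.2, $H$ pathways need only $H^{2/L-1}S_1$, and no aligned, depth-balanced minimum does better.

That theorem leaves two questions open. Can a minimum outside this family be flatter? And how much of the reduction survives when a layer is divided into branches that are each too narrow to represent the target? The first question has a short answer for square layers. The second is harder, because the modes compete for neurons and the best minima need not respect the singular vectors of the target.

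Our contributions are the following.

- **Least Sharpness at Arbitrary Widths:** We define effective pathway numbers $\mathcal H_s$ and prove $S_1\mathcal H_q^{2/L-1}\le S_{\min}\le S_1\mathcal H_2^{2/L-1}$, where $q=2+2/(L-2)$ and $S_{\min}$ is taken over all global minima (Theorem 4.2). The lower bound is exact for wide pathways and for isotropic targets. For every fixed target it is asymptotically exact as $L$ or $H$ grows. Neither exponent, $q$ or $2$, can be improved (Proposition 4.6).

- **A Width Threshold:** The full factor $H^{2/L-1}$ requires each pathway's common width to be at least $\sum_i(\sigma_i/\sigma_1)^q$, and a further $(r-1)/H$ suffices (Corollary 4.4). Below this threshold, a Schatten norm of the target replaces its spectral norm.

- **General Inputs and Depths:** For wide pathways we compute $S_{\min}$ exactly under unequal depths and anisotropic inputs (Theorem 5.1). For arbitrary widths we compute its large-depth asymptotics under anisotropic inputs (Proposition 5.2).

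## 2 Related Work

**Multi-Pathway Linear Networks.** Shi et al. (2022) and Saxe et al. (2022) show that Gradient Flow concentrates features in individual pathways. Kim and Lee (2026) study how large steps reverse this. Their sharpness theorem, which we strengthen, is proved on the aligned set of Ghosh et al. (2025) by Jensen's inequality. One of our two constructions applies their equal split to each mode within a subset of the pathways.

**Flattest Minima of a Single Pathway.** Mulayoff and Michaeli (2020) found the least sharpness for whitened inputs. Marion and Chizat (2024) bounded it for one output, and Kamber and Parhi (2026) computed the sharpness of every minimum of deep matrix factorization. The strongest result we know is due to Fang, Calhoun and Bi (2026), who give the least sharpness for any input covariance, assuming a single pathway with widths at least the rank of the target. Theorem 5.1 extends their formula, construction and minimax argument. Their lower bound uses rank-one test matrices, whereas narrow pathways require tests that involve many modes at once.

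**Matrix Inequalities and Sums of Projections.** Multiplying the layer gradients and applying the AM–GM inequality is an idea of Mulayoff and Michaeli (2020). Gatmiry et al. (2023) use a Schatten-norm version for the Hessian trace. We combine it with complex matrix powers, as in Sutter et al. (2017), and with subharmonicity of spectral functions, which goes back to Vesentini (1968). Our additional step is an average over orderings of roots of unity that gives all layers the same test matrices.

The passage from subspace inequalities to sums of projections is a variant of results of Klyachko (1998) and Franks (2018). We prove the version we need by the determinant method of Bennett et al. (2008). Families of projections that sum to a multiple of the identity are called tight fusion frames, and were characterized by Bownik et al. (2015).

## 3 Problem Setup

The network has $H$ pathways of depth $L\ge3$. They share input and output dimensions, and their hidden widths are arbitrary positive integers. Write

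$$\Omega_h=W_{hL}\cdots W_{h1},\qquad M=\sum_{h=1}^H\Omega_h .$$

The target $M_\star\ne0$ has rank $r$ and thin SVD $U_\star\Sigma_\star V_\star^\top$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and singular vectors $u_i,v_i$.

The *width* $w_h$ of pathway $h$ is the minimum of $r$ and its hidden widths. The pathway is *wide* if $w_h=r$. We assume $N:=\sum_hw_h\ge r$, which is exactly the condition for the network to represent $M_\star$.

### 3.1 Objective and Sharpness

The loss is $\mathcal L(\Theta)=\frac12\|M-M_\star\|_F^2$. Let $S(\Theta)=\lambda_{\max}(\nabla^2\mathcal L(\Theta))$, and let $S_{\min}$ be its infimum over all global minima. With empty products equal to the identity, put

$$A_{h\ell}=W_{hL}\cdots W_{h,\ell+1},\qquad B_{h\ell}=W_{h,\ell-1}\cdots W_{h1},\qquad G_{h\ell}(X)=A_{h\ell}^\top XB_{h\ell}^\top .$$

At a global minimum the Hessian is $J^\top J$, where $J$ is the derivative of $\Theta\mapsto M$. Since $J^\top X=(G_{h\ell}(X))_{h,\ell}$,

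$$S(\Theta)=\max_{\|X\|_F=1}\ \sum_{h,\ell}\|G_{h\ell}(X)\|_F^2. \tag{1}$$

Allowing complex $X$ does not change the maximum, as one sees by separating real and imaginary parts.

We write $\|\cdot\|_s$ for the Schatten $s$-norm and $\|\cdot\|$ for the Euclidean or operator norm. Set

$$p=2-\frac2L,\qquad q=\frac{2L-2}{L-2},\qquad S_1=L\sigma_1^p .$$

Then $1/p+1/q=1$ and $p/q=p-1=1-2/L$.

### 3.2 The Effective Number of Pathways

Let $\tau_i=\sigma_i/\sigma_1$ and $T=\operatorname{diag}(\tau_1,\dots,\tau_r)$. Let $r_s=\sum_i\tau_i^s$ be the stable rank of order $s$.

**Definition 3.1 (Effective Number of Pathways).** For $s>0$, let $\mathcal H_s$ be the largest $t$ such that

$$t\,T^s\preceq\Pi_1+\dots+\Pi_H$$

for some orthogonal projections $\Pi_h$ of $\mathbb R^r$ with $\operatorname{rank}\Pi_h=w_h$.

Allowing smaller ranks gives the same number, since a projection can be enlarged. We have $1\le\mathcal H_s\le H$, and $\mathcal H_s$ is nondecreasing in $s$. If all pathways are wide, then $\mathcal H_s=H$.

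## 4 Least Sharpness at Arbitrary Widths

This section states the results for whitened inputs and equal depths. The proofs are in Appendices B–E.

### 4.1 Sharpness Analysis

On aligned, depth-balanced minima, mode $i$ has curvature $L\sum_h(u_i^\top\Omega_hv_i)^p$ (Kim and Lee, 2026, Proposition 4.1). The following inequality replaces that identity at an arbitrary minimum. Eigenvalues $\lambda_j$ are counted with algebraic multiplicity.

**Proposition 4.1 (Spectral Inequality).** *At every global minimum $\Theta$, and for every real matrix $Y$ of the same size as $M_\star$,*

$$L\sum_{h=1}^H\sum_j\big|\lambda_j(Y\Omega_h^\top)\big|^p\ \le\ S(\Theta)\,\|Y\|_p^p .$$

A narrow pathway contributes few nonzero eigenvalues, while the sum of all the eigenvalues is fixed at $\operatorname{tr}(YM_\star^\top)$. This is how width enters the main theorem.

**Theorem 4.2 (Sharpness Reduction at Arbitrary Widths).** *For every $L\ge3$, every $H$, every nonzero target and all widths with $N\ge r$,*

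$$S_1\,\mathcal H_q^{\,2/L-1}\ \le\ S_{\min}\ \le\ S_1\,\mathcal H_2^{\,2/L-1}. \tag{2}$$

*Moreover, reading $N/0$ as $\infty$,*

$$1\ \le\ \frac{S_{\min}}{S_1\,\mathcal H_q^{\,2/L-1}}\ \le\ \min\left\{H^{1/L},\ \Big(\frac{\sigma_1}{\sigma_r}\Big)^{2/L},\ \frac N{N-r}\right\}. \tag{3}$$

*The lower bound is attained by a global minimum in each of the following cases:*

*(a) all pathways are wide, in which case $S_{\min}=H^{2/L-1}S_1$;*

*(b) the target is isotropic, meaning $\sigma_1=\sigma_r$;*

*(c) the numbers $\mathcal H_q\tau_i^q$ are all integers.*

Case (a) contains the setting of Kim and Lee, and shows that their value is optimal among all global minima.

In case (b), $\mathcal H_q$ is the largest possible value of $\lambda_{\min}(\sum_h\Pi_h)$. It equals $N/r$ exactly when a tight fusion frame with ranks $w_h$ exists, and is smaller otherwise. For example, take $M_\star=I_r$, $w_h=r-1$ and $2\le H\le r$. Then $\sum_h\Pi_h=HI-\sum_hy_hy_h^\top$ for unit vectors $y_h$, so $\mathcal H_q=H-1$. Removing one neuron from each pathway costs exactly one whole pathway, however large $r$ is.

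### 4.2 Explicit Bounds and the Width Threshold

Define

$$N_k=\sum_h\min\{w_h,k\},\qquad \overline{\mathcal H}_s=\min_{1\le k\le r}\frac{N_k}{\tau_1^s+\dots+\tau_k^s}.$$

**Proposition 4.3 (Estimating the Effective Number).** *For every $s>0$,*

$$\max\{1/2,\ 1-r/N\}\;\overline{\mathcal H}_s\ \le\ \mathcal H_s\ \le\ \overline{\mathcal H}_s .$$

*If all widths equal one, then $\mathcal H_s=H/r_s$.*

**Corollary 4.4 (Equal Widths).** *Let $w_h=w$ for all $h$, and put*

$$\bar S=L\,H^{2/L-1}\max\big\{\sigma_1^p,\ w^{2/L-1}\|M_\star\|_q^p\big\}.$$

*Then $\bar S\le S_{\min}\le\min\{2H^{1/L},\,N/(N-r)\}\,\bar S$. The equality $S_{\min}=H^{2/L-1}S_1$ fails if $w<r_q$ and holds if $w\ge r_q+(r-1)/H$.*

For $H\ge r-1$, this locates the width needed for the full reduction to within one neuron.

### 4.3 How Flat Minima Share the Signal

For $1\le k\le r$, define the share of the top $k$ modes carried by pathway $h$, and its share of the capacity available to those modes:

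$$\rho_{hk}=\frac{\sum_{i\le k}\sigma_i^{q-1}\,u_i^\top\Omega_hv_i}{\sum_{i\le k}\sigma_i^q},\qquad \pi_{hk}=\frac{\min\{w_h,k\}}{N_k}.$$

At a global minimum, both sum to one over $h$.

**Corollary 4.5 (Proportional Splitting).** *At every global minimum and for every $k$,*

$$S(\Theta)\ \ge\ S_1\left(\frac{N_k}{\sum_{i\le k}\tau_i^q}\right)^{2/L-1}\sum_h\pi_{hk}\left|\frac{\rho_{hk}}{\pi_{hk}}\right|^p .$$

*The last sum is at least one, with equality only if $\rho_{hk}=\pi_{hk}$ for all $h$.*

Taking $k=1$ shows that any minimum of sharpness $H^{2/L-1}S_1$ splits the top mode equally, whether or not it is aligned. Taking $k=r$ shows that any minimum attaining $LN^{2/L-1}\|M_\star\|_q^p$ loads the pathways in proportion to their widths.

### 4.4 Optimality of the Exponents and Failure of Alignment

**Proposition 4.6 (Both Bounds Are Needed).** *Fix $L\ge3$. Let $M_\star=\operatorname{diag}(1,\varepsilon I_n)$ with $n\ge2$ and $\varepsilon=n^{-1/q}$, and let all hidden widths be one.*

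*(i) If $H=2n$, then $S_{\min}=Ln^{2/L-1}$.*

*(ii) If $H=n+1$, then $\frac12L\varepsilon^{2-4/L}\le S_{\min}\le2L\varepsilon^{2-4/L}$. However, every global minimum whose maps $\Omega_h$ are all diagonal in a common singular basis of $M_\star$ has sharpness at least $L$.*

*Consequently, even up to a constant depending on $L$, the lower bound in (2) fails if $q$ is replaced by a smaller exponent, and the upper bound fails if $2$ is replaced by a larger one.*

In (ii), aligned minima gain nothing from parallelism. They are sharper than the optimum by a factor of at least $\frac12n^{1-3/L}$, and by an unbounded factor for every $L\ge3$.

## 5 Anisotropic Inputs and Heterogeneous Depth

Now let the loss be $\frac12\|(M-M_\star)\Sigma_x^{1/2}\|_F^2$ with input covariance $\Sigma_x\succ0$. Write $S^x_{\min}$ for the infimum of the sharpness over its global minima. The proofs are in Appendix F.

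**Theorem 5.1 (Wide Pathways of Any Depths).** *Suppose all pathways are wide and pathway $h$ has depth $L_h\ge2$. With $\Delta$ the probability simplex in $\mathbb R^H$,*

$$S^x_{\min}=\max_{\|x\|=1}\ \min_{\theta\in\Delta}\ \sum_hL_h\,\|\Sigma_x^{1/2}x\|^{2/L_h}\Big(\theta_h\|M_\star\Sigma_x^{1/2}x\|\Big)^{2-2/L_h}.$$

For $H=1$ this is the formula of Fang et al. (2026), whose loss is twice ours. For equal depths, the reduction factor is exactly $H^{2/L-1}$ for every covariance. For $\Sigma_x=I$, the theorem shows that the optimal allocation of Kim and Lee (2026, Section 5.3) gives the least sharpness among all global minima.

**Proposition 5.2 (Arbitrary Widths).** *Let all depths equal $L\ge3$. Let $\widetilde S_{\min}$ and $\widetilde{\mathcal H}_2$ be the quantities of Section 3 for the target $M_\star\Sigma_x^{1/2}$. Then*

$$\lambda_{\min}(\Sigma_x)^{1/L}\,\widetilde S_{\min}\le S^x_{\min}\le\lambda_{\max}(\Sigma_x)^{1/L}\,\widetilde S_{\min}.$$

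*In particular, for fixed widths $w_h$,*

$$\lim_{L\to\infty}\frac{S^x_{\min}}L=\frac{\|M_\star\Sigma_x^{1/2}\|^2}{\widetilde{\mathcal H}_2}.$$

For pathways of width one, the limit is $\|M_\star\Sigma_x^{1/2}\|_F^2/H$.

## 6 Discussion

Dividing a fixed total width $N$ into more pathways has a limited effect. It can raise the largest linearly stable step size by at most $(N/r_q)^{1-2/L}$, so targets with concentrated spectra benefit most. When $N\ge2r$, the aligned minima of Appendix D are within a factor two of the optimum. When $N=r$, an analysis restricted to aligned minima can miss the whole reduction.

Our results have two limits. We do not give the exact value of $S_{\min}$ for every narrow, anisotropic instance at finite depth, and Proposition 4.6 shows that no single $\mathcal H_s$ can do so. We also describe only which minima are linearly stable, and make no claim about which of them GD reaches.

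## 7 Conclusion

The factor $H^{2/L-1}$ of Kim and Lee is the wide-pathway case of a law that covers all global minima and all widths, with $H$ replaced by an effective number of pathways. The law is exact for wide pathways and for isotropic targets, and asymptotically exact for every fixed target as the depth or the number of pathways grows. Whether large-step GD finds the flat, non-aligned minima of narrow networks remains open.

## Appendix A. Notation

| Notation | Description |
|---|---|
| $H,\ L$ | Number of pathways and their depth |
| $w_h,\ N,\ N_k$ | Width of pathway $h$, total width, and $\sum_h\min\{w_h,k\}$ |
| $r,\ \sigma_i,\ \tau_i,\ T$ | Target rank, singular values, $\sigma_i/\sigma_1$, and $\operatorname{diag}(\tau_i)$ |
| $p,\ q$ | Conjugate exponents $2-2/L$ and $(2L-2)/(L-2)$ |
| $A_{h\ell},\ B_{h\ell}$ | Products of the layers after and before layer $\ell$ |
| $S_1,\ S_{\min}$ | $L\sigma_1^p$, and the infimum of the sharpness over global minima |
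| $\mathcal H_s,\ \overline{\mathcal H}_s$ | Effective number of pathways and its explicit upper bound |
| $s_j(Z),\ \mathrm i$ | The $j$-th largest singular value of $Z$, and the imaginary unit |

## Appendix B. The Spectral Inequality

For a square complex matrix $Z$, put $f(Z)=\sum_j|\lambda_j(Z)|^{2/L}$. This depends only on the nonzero eigenvalues, so $f(Z_1Z_2)=f(Z_2Z_1)$ also for rectangular factors.

### B.1 Two facts about $f$

**Lemma B.1.** *If $Z_1\cdots Z_L$ is square, then $f(Z_1\cdots Z_L)\le\frac1L\sum_\ell\|Z_\ell\|_F^2$.*

*Proof.* Pad the factors with zeros to a common square size, and order the eigenvalues by decreasing modulus. The inequalities of Weyl and Horn give, for all $k$,

$$\prod_{j\le k}|\lambda_j(Z_1\cdots Z_L)|\le\prod_{j\le k}\prod_\ell s_j(Z_\ell).$$

Such a weak log-majorization implies the corresponding inequality for sums of any positive power (Bhatia, 1997, Chapters II–III). Hence $f(Z_1\cdots Z_L)\le\sum_j\prod_\ell s_j(Z_\ell)^{2/L}$. Apply AM–GM to each term. ∎

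**Lemma B.2.** *Let $Z(\zeta)$ be a bounded holomorphic square-matrix function on the unit disc, extending continuously to all but finitely many boundary points. Then*

$$f(Z(0))\le\frac1{2\pi}\int_0^{2\pi}f(Z(e^{\mathrm i\vartheta}))\,d\vartheta .$$

*Proof.* For $u>0$, Jensen's formula gives

$$\psi_u(Z):=\sum_j\log^+\frac{|\lambda_j(Z)|}u=\frac1{2\pi}\int_0^{2\pi}\log\big|\det(I-e^{\mathrm i\alpha}Z/u)\big|\,d\alpha .$$

For each $\alpha$, the function $\zeta\mapsto\det(I-e^{\mathrm i\alpha}Z(\zeta)/u)$ is bounded and holomorphic. Its log-modulus at $0$ is therefore at most the boundary mean of its log-modulus.

The integrand is bounded above, so we may integrate over $\alpha$ and exchange the integrals. This proves the claim with $\psi_u$ in place of $f$. Now use $f=(2/L)^2\int_0^\infty\psi_u\,u^{2/L-1}\,du$ and Tonelli's theorem. ∎

### B.2 Proof of Proposition 4.1

Assume $Y\ne0$ and put $m=L-1$. Write the thin SVD of $Y$ as $UD^{1+1/m}V^\top$ with $D$ positive diagonal, and define

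$$X(z)=UD^{1+z}V^\top,\qquad 0\le\operatorname{Re}z\le1 .$$

This function is bounded on the strip. It satisfies $X(1/m)=Y$, and $\|X(\mathrm iy)\|_F^2=\|D\|_F^2=\|Y\|_p^p$ for real $y$.

**A conformal map.** Let $\beta=e^{\mathrm i\pi/m}$ and

$$\varphi(\zeta)=\frac1{\mathrm i\pi}\log\frac{\beta-\bar\beta\zeta}{1-\zeta},$$

with the argument taken in $[0,\pi]$. The fraction maps the disc onto the upper half-plane. Thus $\varphi$ maps the disc onto the open strip, with $\varphi(0)=1/m$.

At $\zeta=e^{\mathrm i\vartheta}$ the fraction equals $\sin(\vartheta/2-\pi/m)/\sin(\vartheta/2)$. Hence $\operatorname{Re}\varphi=1$ for $0<\vartheta<2\pi/m$, and $\operatorname{Re}\varphi=0$ for $2\pi/m<\vartheta<2\pi$.

**A holomorphic product.** For each ordering $\omega=(\omega_1,\dots,\omega_m)$ of the $m$-th roots of unity, define

$$Z_{h,\omega}(\zeta)=X(\varphi(\omega_1\zeta))\,\Omega_h^\top\cdots X(\varphi(\omega_m\zeta))\,\Omega_h^\top .$$

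Lemma B.2 applies to this function. Since $Z_{h,\omega}(0)=(Y\Omega_h^\top)^m$ and $2m/L=p$,

$$f(Z_{h,\omega}(0))=\sum_j|\lambda_j(Y\Omega_h^\top)|^p. \tag{4}$$

**Boundary values.** Fix $\zeta$ on the unit circle with $\zeta^m\ne1$. Exactly one of the values $\varphi(\omega_k\zeta)$ has real part one; call it $1+\mathrm iy_0$. The other $L-2$ values are $\mathrm iy$, with $y$ in a set $\mathcal Y\subset\mathbb R$ that does not depend on the ordering.

A cyclic rotation, which preserves $f$, brings $Z_{h,\omega}(\zeta)$ to the form

$$X(1+\mathrm iy_0)\,\Omega_h^\top\,X(\mathrm iy_{L-1})\,\Omega_h^\top\cdots X(\mathrm iy_2)\,\Omega_h^\top .$$

If $\omega$ is uniformly random, then $(y_{L-1},\dots,y_2)$ is a uniformly random ordering of $\mathcal Y$.

Write $X(1+\mathrm iy_0)=(UD)(D^{1+\mathrm iy_0}V^\top)$ and move $UD$ to the right end, which again preserves $f$. Substitute $\Omega_h^\top=B_{h,\ell+1}^\top A_{h\ell}^\top$ with $\ell=L-1,\dots,1$ from left to right. The result is the product of $L$ factors

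$$\big(D^{1+\mathrm iy_0}V^\top B_{hL}^\top\big)\ G_{h,L-1}(X(\mathrm iy_{L-1}))\cdots G_{h2}(X(\mathrm iy_2))\ \big(A_{h1}^\top UD\big).$$

For every real $y$, the matrix $D^{\mathrm iy}$ is unitary. So the first factor has the same Frobenius norm as $G_{hL}(X(\mathrm iy))$, and the last has the same Frobenius norm as $G_{h1}(X(\mathrm iy))$.

Apply Lemma B.1, sum over $h$ and average over $\omega$. Each $y_\ell$ is uniform on $\mathcal Y$, so (1) gives

$$\mathbb E_\omega\sum_hf(Z_{h,\omega}(\zeta))\le\frac1{L|\mathcal Y|}\sum_{y\in\mathcal Y}\sum_{h,\ell}\|G_{h\ell}(X(\mathrm iy))\|_F^2\le\frac{S(\Theta)}L\,\|Y\|_p^p .$$

Integrating over $\zeta$ and using Lemma B.2 and (4) proves the proposition. ∎

## Appendix C. The Lower Bound

### C.1 From subspace inequalities to projections

Let $F_k$ be the span of the first $k$ coordinate vectors of $\mathbb R^r$.

**Lemma C.1.** *Let $x_1\ge\dots\ge x_r\ge x_{r+1}=0$ and $c_k=x_k-x_{k+1}$. Let $C_1,\dots,C_H$ be linear maps defined on $\mathbb R^r$ such that*

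$$\sum_kc_k\dim(E\cap F_k)\le\sum_h\dim(C_hE)\quad\text{for every subspace }E\subseteq\mathbb R^r. \tag{5}$$

*Then $\operatorname{diag}(x_1,\dots,x_r)\preceq\sum_h\Pi_h$ for some orthogonal projections with $\operatorname{rank}\Pi_h=\operatorname{rank}C_h$.*

*Proof.* Discard zero maps, and represent each remaining $C_h$ by a matrix of full row rank with the same kernel. Let $J_k$ consist of the first $k$ columns of $I_r$. For $0\prec Q\preceq I$, define

$$\Phi(Q)=\sum_kc_k\log\det(J_k^\top QJ_k)+\sum_h\log\det(C_hQ^{-1}C_h^\top).$$

**$\Phi$ is bounded below.** Suppose $\Phi(Q_n)\to-\infty$. Write $Q_n=O_n\operatorname{diag}(e^{-a_{nj}})O_n^\top$ with $O_n$ orthogonal and $a_{n1}\ge\dots\ge a_{nr}\ge a_{n,r+1}:=0$. Pass to a subsequence along which the columns of $O_n$ converge to $o_1,\dots,o_r$. Put $E_j=\operatorname{span}(o_1,\dots,o_j)$ and $b_{nj}=a_{nj}-a_{n,j+1}\ge0$.

Scan $C_ho_1,\dots,C_ho_r$ in order, keeping each vector that is independent of those already kept. The kept indices form a set $\mathcal I$ with $|\mathcal I\cap\{1,\dots,j\}|=\dim(C_hE_j)$. The minor of $C_hO_n$ on the columns $\mathcal I$ has a nonzero limit. Keeping only this term in the Cauchy–Binet formula gives

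$$\log\det(C_hQ_n^{-1}C_h^\top)\ge\sum_{j\in\mathcal I}a_{nj}-O(1)=\sum_jb_{nj}\dim(C_hE_j)-O(1).$$

Next scan $J_k^\top o_r,\dots,J_k^\top o_1$, in this reverse order. This keeps $k$ indices. The number of them exceeding $j$ is $\dim(J_k^\top E_j^\perp)=k-\dim(E_j\cap F_k)$. The same argument gives

$$\log\det(J_k^\top Q_nJ_k)\ge-\sum_jb_{nj}\dim(E_j\cap F_k)-O(1).$$

Applying (5) to each $E_j$ yields $\Phi(Q_n)\ge-O(1)$, a contradiction.

**First-order condition.** Fix $\delta>0$. The function $\Phi(Q)-\delta\log\det Q$ tends to $+\infty$ as $\det Q\to0$, so it has a minimizer $Q$ in $\{0\prec Q\preceq I\}$.

Let $P_k$ be the orthogonal projection onto $Q^{1/2}F_k$, and $\Pi_h$ the one onto the range of $Q^{-1/2}C_h^\top$. For a unit vector $y$, the matrix $Q^{1/2}(I-\epsilon yy^\top)Q^{1/2}$ is feasible for $0\le\epsilon<1$. The derivative of the objective at $\epsilon=0$ must be nonnegative:

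$$-\sum_kc_k\,y^\top P_ky+\sum_hy^\top\Pi_hy+\delta\ge0 .$$

Thus $\sum_kc_kP_k\preceq\sum_h\Pi_h+\delta I$.

The ranges of the $P_k$ are nested and have dimensions $1,\dots,r$. An orthogonal change of basis therefore turns the left side into $\operatorname{diag}(x_1,\dots,x_r)$. Let $\delta\to0$ and use compactness of the set of projections of given ranks. ∎

### C.2 Proof of the lower bound in (2)

Fix a global minimum with sharpness $S$. Proposition 4.1 with $Y=M_\star$ shows that $S>0$, since the eigenvalues there sum to $\|M_\star\|_F^2$. Put

$$t=(S_1/S)^{q/p},\qquad C_h=\Omega_hV_\star .$$

Then $\operatorname{rank}C_h\le w_h$. We verify (5) for $x_i=t\tau_i^q$.

Let $E\ne0$ be a subspace of $\mathbb R^r$, with orthogonal projection $P_E$. Take a thin SVD $M_\star V_\star P_EV_\star^\top=U'\Lambda V'^\top$ and set $Y=U'\Lambda^{q-1}V'^\top$. Then $Y=YV_\star P_EV_\star^\top$, and so

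$$\operatorname{tr}(YM_\star^\top)=\|Y\|_p^p=\sigma_1^q\|TP_E\|_q^q=:\Gamma .$$

The matrix $Y\Omega_h^\top=YV_\star P_EC_h^\top$ has at most $\dim(C_hE)$ nonzero eigenvalues. Hölder's inequality and Proposition 4.1 give

$$\Gamma=\sum_{h,j}\lambda_j(Y\Omega_h^\top)\le\Big(\sum_h\dim(C_hE)\Big)^{1/q}\Big(\frac{S\,\Gamma}L\Big)^{1/p}.$$

After rearranging,

$$t\,\|TP_E\|_q^q\le\sum_h\dim(C_hE).$$

For $y\in E\cap F_k$ we have $\|TP_Ey\|\ge\tau_k\|y\|$. So at least $\dim(E\cap F_k)$ singular values of $TP_E$ are at least $\tau_k$. Therefore, with $\tau_{r+1}=0$,

$$\|TP_E\|_q^q=\int_0^\infty\#\{j:s_j(TP_E)^q\ge u\}\,du\ \ge\ \sum_k(\tau_k^q-\tau_{k+1}^q)\dim(E\cap F_k).$$

This proves (5). Lemma C.1 now gives $t\le\mathcal H_q$, that is, $S\ge S_1\mathcal H_q^{2/L-1}$. ∎

## Appendix D. Constructions of Flat Minima

All layers below are padded with zeros to their prescribed sizes. Padding does not change any $\|G_{h\ell}(X)\|_F$.

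### D.1 Minima that mix the modes

**Lemma D.1.** *For $t>0$, we have $t\le\mathcal H_s$ if and only if there are $R_h\in\mathbb R^{r\times w_h}$ with $\sum_hR_hR_h^\top=I$ and $R_h^\top T^sR_h\preceq t^{-1}I$ for all $h$.*

*Proof.* Suppose $tT^s\preceq F:=\sum_h\Pi_h$. Write $\Pi_h=O_hO_h^\top$ with $O_h^\top O_h=I_{w_h}$. Then $F\succ0$, and $R_h=F^{-1/2}O_h$ has both properties.

Conversely, $tT^{s/2}R_hR_h^\top T^{s/2}$ has norm at most one and rank at most $w_h$. It is dominated by the projection onto its range. Sum over $h$. ∎

**Lemma D.2.** *Some global minimum has sharpness at most $S_1\mathcal H_2^{2/L-1}$.*

*Proof.* Take $R_h$ from Lemma D.1 with $s=2$ and $t=\mathcal H_2$. Put $g=(\sigma_1/t)^{1/L}$ and

$$W_{h1}=g\sqrt t\,R_h^\top V_\star^\top,\qquad W_{h\ell}=gI_{w_h}\ \ (1<\ell<L),\qquad W_{hL}=g\sqrt t\,U_\star TR_h .$$

Then $\sum_h\Omega_h=\sigma_1U_\star TV_\star^\top=M_\star$.

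Let $\|X\|_F=1$ and $\hat X=U_\star^\top XV_\star$. Since $\sum_hR_hR_h^\top=I$, the first layers together contribute $g^{2L-2}t\,\|TU_\star^\top X\|_F^2$ to (1), and the last layers contribute $g^{2L-2}t\,\|XV_\star\|_F^2$. Both are at most $g^{2L-2}t$.

For each $1<\ell<L$, the bound $\|R_h^\top T\|^2\le1/t$ gives

$$\sum_h\|G_{h\ell}(X)\|_F^2=g^{2L-2}t^2\sum_h\|R_h^\top T\hat XR_h\|_F^2\le g^{2L-2}t\sum_h\|\hat XR_h\|_F^2\le g^{2L-2}t .$$

The total is at most $Lg^{2L-2}t=S_1t^{2/L-1}$. ∎

### D.2 Aligned minima

Call integers $n_1\ge\dots\ge n_r\ge0$ *admissible* if $n_1+\dots+n_k\le N_k$ for all $k$. The Gale–Ryser theorem (Gale, 1957) states that this holds exactly when there are sets $I_h\subseteq\{1,\dots,r\}$ with $|I_h|\le w_h$ such that each $i$ lies in exactly $n_i$ of them. In that case $\operatorname{diag}(n_i)$ is a sum of coordinate projections of ranks at most $w_h$.

In the other direction, take the trace of the leading $k\times k$ block in Definition 3.1. Each $\Pi_h$ contributes at most $\min\{w_h,k\}$, so

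$$\mathcal H_s\sum_{i\le k}\tau_i^s\le N_k\ \text{ for all }k,\qquad\text{that is,}\qquad\mathcal H_s\le\overline{\mathcal H}_s. \tag{6}$$

**Lemma D.3.** *If $t>0$ and the integers $n_i=\lceil t\tau_i^q\rceil$ are admissible, then some global minimum has sharpness at most $S_1t^{2/L-1}$.*

*Proof.* Take the sets $I_h$ above. Put $a_{hi}=(\sigma_i/n_i)^{1/L}$ for $i\in I_h$, and $a_{hi}=0$ for all other $i$, including $i>r$. Let $D_h=\operatorname{diag}(a_{hi})_{i\in I_h}$, and let $U_h,V_h$ consist of the columns of $U_\star,V_\star$ indexed by $I_h$.

Set $W_{h1}=D_hV_h^\top$, $W_{hL}=U_hD_h$, and all other layers equal to $D_h$. This is a global minimum.

Extend $(u_i)$ and $(v_j)$ to orthonormal bases. The quadratic form in (1) is diagonal in the coordinates $u_i^\top Xv_j$. With $0^0=1$, its coefficients are

$$\sum_{h,\ell}a_{hi}^{2(L-\ell)}a_{hj}^{2(\ell-1)}\le\frac L2\sum_h\big(a_{hi}^{2L-2}+a_{hj}^{2L-2}\big),$$

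by weighted AM–GM. For $i\le r$ we have $\sum_ha_{hi}^{2L-2}=\sigma_i^pn_i^{2/L-1}\le\sigma_1^pt^{2/L-1}$, and for $i>r$ the sum is zero. ∎

**Lemma D.4.** *If $N>r$ and $t=(1-r/N)\overline{\mathcal H}_s$, then the integers $\lceil t\tau_i^s\rceil$ are admissible.*

*Proof.* Since $w_h,k\le r$, we have $\min\{w_h,k\}\ge kw_h/r$, and hence $k\le(r/N)N_k$. Therefore

$$\sum_{i\le k}\lceil t\tau_i^s\rceil\le(1-r/N)N_k+k\le N_k .\qquad∎$$

### D.3 Completing the proof of Theorem 4.2

Appendix C and Lemma D.2 prove (2). In particular, the ratio in (3) is at most $(\mathcal H_q/\mathcal H_2)^{1-2/L}$.

**The factor $H^{1/L}$.** Take $R_h$ from Lemma D.1 with $s=q$ and $t=\mathcal H_q$. If $y=R_hx$ with $\|x\|=1$, then $\|y\|\le1$, and Hölder's inequality gives

$$y^\top T^2y\le(y^\top T^qy)^{2/q}\le\mathcal H_q^{-2/q}.$$

By Lemma D.1, $\mathcal H_2\ge\mathcal H_q^{2/q}$. Since $1-2/q=1/(L-1)$, the ratio is at most $\mathcal H_q^{(L-2)/(L(L-1))}\le H^{1/L}$.

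**The factor $(\sigma_1/\sigma_r)^{2/L}$.** From $\tau_r^{q-2}T^2\preceq T^q$ we get $\mathcal H_2\ge\tau_r^{q-2}\mathcal H_q$. Now use $(q-2)(1-2/L)=2/L$.

**The factor $N/(N-r)$.** For $N>r$, Lemmas D.3 and D.4 give

$$S_{\min}\le\frac N{N-r}\,S_1\,\overline{\mathcal H}_q^{\,2/L-1}. \tag{7}$$

Combine this with (6).

**Equality cases.** In cases (a) and (b) we have $\mathcal H_2=\mathcal H_q$, so Lemma D.2 attains the lower bound. In case (c), the integers $\mathcal H_q\tau_i^q$ are admissible by (6), so Lemma D.3 attains it. ∎

## Appendix E. Proofs of the Consequences

### E.1 Proof of Proposition 4.3

The upper bound is (6). The lower bound with factor $1-r/N$ follows from Lemma D.4, using coordinate projections.

For the factor $1/2$ we use a theorem of Fulton (2000). Given ordered spectra for real symmetric matrices $Z,Z_1,\dots,Z_H$, such matrices with $Z\preceq\sum_hZ_h$ exist if and only if the spectra satisfy a fixed finite system of linear inequalities. Hence the set $\mathcal P$ of nonincreasing vectors $x$ with $\operatorname{diag}(x)\preceq\sum_h\Pi_h$, for some projections of ranks $w_h$, is convex.

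Let $x_i=\overline{\mathcal H}_s\tau_i^s$. Both $\lfloor x\rfloor$ and the all-ones vector are admissible, so both lie in $\mathcal P$. Their average dominates $x/2$ entrywise, so $x/2\in\mathcal P$.

If all widths are one, then $H\ge r$ and $\overline{\mathcal H}_s=H/r_s$. The vector $x$, padded with zeros to length $H$, has sum $H$ and therefore majorizes the all-ones vector. By Horn (1954), it is the spectrum of a real symmetric matrix with unit diagonal.

This matrix is the Gram matrix of unit vectors $y_1,\dots,y_H\in\mathbb R^r$. The sum $\sum_hy_hy_h^\top$ has spectrum $x$, so $\mathcal H_s=H/r_s$. ∎

### E.2 Proof of Corollary 4.4

Here $N_k=H\min\{w,k\}$. The ratio defining $\overline{\mathcal H}_q$ is smallest at $k=1$ among $k\le w$, and smallest at $k=r$ among $k\ge w$. Thus

$$\overline{\mathcal H}_q=H\min\{1,w/r_q\},\qquad \bar S=S_1\overline{\mathcal H}_q^{\,2/L-1}.$$

The two-sided bound follows from (3), (7) and Proposition 4.3.

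If $w<r_q$, then $\bar S>H^{2/L-1}S_1$. If $w\ge r_q+(r-1)/H$, the integers $\lceil H\tau_i^q\rceil$ are each at most $H$, and their sum is at most $Hr_q+r-1\le Hw$. They are therefore admissible, and Lemma D.3 applies with $t=H$. ∎

### E.3 Proof of Corollary 4.5

Take $Y=\sum_{i\le k}\sigma_i^{q-1}u_iv_i^\top$ and put $\Gamma=\|Y\|_p^p=\sum_{i\le k}\sigma_i^q$. The matrix $Y\Omega_h^\top$ has trace $\rho_{hk}\Gamma$ and rank at most $N_k\pi_{hk}$. By Hölder's inequality,

$$\sum_j|\lambda_j(Y\Omega_h^\top)|^p\ge|\rho_{hk}\Gamma|^p\,(N_k\pi_{hk})^{1-p}.$$

Sum over $h$ and apply Proposition 4.1. The last assertion is Jensen's inequality for the strictly convex function $|x|^p$. ∎

### E.4 Proof of Proposition 4.6

Here $S_1=L$, and Proposition 4.3 gives $\mathcal H_s=H/(1+n^{1-s/q})$.

**Part (i).** We have $\mathcal H_q=n$, and the numbers $\mathcal H_q\tau_i^q$ are $n,1,\dots,1$. So Theorem 4.2(c) applies.

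**Part (ii), upper bound.** We have $\mathcal H_2\ge n^{2/q}/2=\varepsilon^{-2}/2$. Apply (2).

**Part (ii), lower bound.** Fix a global minimum with sharpness $S$. Write $\Omega_h=g_ha_hb_h^\top$, where $a_h=W_{hL}$, $b_h^\top=W_{h1}$, and $g_h$ is the product of the scalar middle layers.

The matrix $M_\star-\Omega_h$ is a sum of $n$ matrices of rank at most one, so it is singular. Hence $\|\Omega_h\|\ge\varepsilon$ for every $h$.

Test (1) with $X=a_hb_h^\top/(\|a_h\|\|b_h\|)$ and keep only the middle layers of pathway $h$. By AM–GM,

$$S\ge\sum_{\ell=2}^{L-1}\frac{\|\Omega_h\|^2}{W_{h\ell}^2}\ge(L-2)\,\varepsilon^2\,|g_h|^{-2/(L-2)} .$$

Next test with $X=e_1e_1^\top$ and keep only the first and last layers:

$$S\ge\sum_hg_h^2\big((a_h)_1^2+(b_h)_1^2\big)\ge2\sum_h|g_h|\,|(\Omega_h)_{11}|\ge2\min_h|g_h| .$$

Combining the two bounds at the minimizing $h$ gives

$$S\ge2^{2/L}(L-2)^{1-2/L}\varepsilon^{2-4/L}\ge\tfrac12L\,\varepsilon^{2-4/L}.$$

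The last step is $x^x(1-x)^{1-x}\ge\frac12$ at $x=2/L$.

**Part (ii), aligned minima.** A diagonal matrix of rank one carries a single mode. There are $n+1$ modes and $n+1$ pathways, so one pathway carries the entire top mode. Proposition 4.1 with $Y=e_1e_1^\top$ gives $S\ge L$.

**The exponents.** Let $n\to\infty$. If $s<q$, then in (i) we have $\mathcal H_s\le2n^{s/q}=o(n)$, so $S_{\min}/(S_1\mathcal H_s^{2/L-1})\to0$. If $s>2$, then in (ii) we have $\mathcal H_s\ge\frac12n^{\min\{1,s/q\}}$. This grows faster than $\varepsilon^{-2}=n^{2/q}$, so the same ratio tends to infinity. ∎

## Appendix F. Anisotropic Inputs and Heterogeneous Depth

For the loss of Section 5, formula (1) holds with $G_{h\ell}(X\Sigma_x^{1/2})$ in place of $G_{h\ell}(X)$.

### F.1 Proof of Theorem 5.1

**Lower bound.** Let $\|x\|=1$ and $\xi=\Sigma_x^{1/2}x$. We may assume $M_\star\xi\ne0$. Put $u=M_\star\xi/\|M_\star\xi\|$ and $m_h=u^\top\Omega_h\xi$, and test with $X=ux^\top$.

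We have $\|G_{h\ell}(u\xi^\top)\|_F=\|A_{h\ell}^\top u\|\,\|B_{h\ell}\xi\|$. For $\ell<L_h$, Cauchy–Schwarz gives $\|A_{h\ell}^\top u\|\,\|B_{h,\ell+1}\xi\|\ge|m_h|$. Hence

$$\prod_\ell\|G_{h\ell}(u\xi^\top)\|_F\ge\|\xi\|\,|m_h|^{L_h-1}.$$

By AM–GM, the sharpness is at least $\sum_hL_h\|\xi\|^{2/L_h}|m_h|^{2-2/L_h}$. Since $\sum_h|m_h|\ge\|M_\star\xi\|$, the choice $\theta_h=|m_h|/\sum_k|m_k|$ proves the bound.

**Upper bound.** In each pathway we use the factorization of Fang et al. (2026). For $\theta\in\Delta$ and $y_h>0$, put $g_h=y_h^{1/(2L_h-2)}$ and

$$W_{h1}=\theta_hy_h^{-1/2}\Sigma_\star V_\star^\top,\qquad W_{h\ell}=g_hI_r\ \ (1<\ell<L_h),\qquad W_{hL_h}=g_hU_\star .$$

Then $\Omega_h=\theta_hM_\star$. Let $K=\Sigma_x^{1/2}M_\star^\top M_\star\Sigma_x^{1/2}$.

The first layer of pathway $h$ contributes at most $y_h\operatorname{tr}(X\Sigma_xX^\top)$. Each other layer contributes at most $\theta_h^2y_h^{-1/(L_h-1)}\operatorname{tr}(XKX^\top)$. With $P$ ranging over positive semidefinite matrices of trace one,

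$$S^x_{\min}\le\inf_{\theta,y}\max_P\sum_h\Big[y_h\operatorname{tr}(P\Sigma_x)+(L_h-1)\,\theta_h^2\,y_h^{-1/(L_h-1)}\operatorname{tr}(PK)\Big].$$

For $0<\alpha\le1$, the function $\theta^2y^{-\alpha}$ is jointly convex. The objective is linear in $P$, which ranges over a compact convex set. The minimax theorem (Sion, 1958) therefore lets us exchange the infimum and the maximum. Taking the infimum over $y$ gives

$$S^x_{\min}\le\max_P\min_{\theta\in\Delta}\sum_hL_h\operatorname{tr}(P\Sigma_x)^{1/L_h}\big(\theta_h^2\operatorname{tr}(PK)\big)^{1-1/L_h}.$$

It remains to replace $P$ by a matrix of rank one, which we do as in Sturm and Zhang (2003). Let $a=\operatorname{tr}(P\Sigma_x)$. The symmetric matrix $P^{1/2}(\Sigma_x-aI)P^{1/2}$ has trace zero, so it has zero diagonal in some orthonormal basis $(o_j)$.

Normalizing the nonzero vectors $P^{1/2}o_j$ expresses $P$ as a convex combination of matrices $xx^\top$ with $\|x\|=1$ and $x^\top\Sigma_xx=a$. At least one of these vectors has $x^\top Kx\ge\operatorname{tr}(PK)$. Replacing $P$ by that $xx^\top$ does not decrease the expression being maximized, which gives the stated formula. ∎

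### F.2 Proof of Proposition 5.2

The substitution $W_{h1}\mapsto W_{h1}\Sigma_x^{1/2}$ maps the global minima bijectively onto those of the whitened problem with target $M_\star\Sigma_x^{1/2}$. Denote the maps of that problem by $\widetilde G_{h\ell}$. Then

$$G_{h1}(X\Sigma_x^{1/2})=\widetilde G_{h1}(X)\Sigma_x^{1/2},\qquad G_{h\ell}(X\Sigma_x^{1/2})=\widetilde G_{h\ell}(X)\quad(\ell\ge2).$$

So the quadratic form defining the sharpness lies between two weighted versions of the whitened form. Their first-layer terms carry the weights $\lambda=\lambda_{\min}(\Sigma_x)$ and $\lambda=\lambda_{\max}(\Sigma_x)$.

Now multiply layer $\ell$ of every pathway by $c_\ell>0$, where $\prod_\ell c_\ell=1$. This is a bijection of the global minima, and it multiplies the layer-$\ell$ terms by $c_\ell^{-2}$.

Choose $c_1^2=\lambda^{1-1/L}$ and $c_\ell^2=\lambda^{-1/L}$ for $\ell\ge2$. The weighted form at the rescaled point is then $\lambda^{1/L}$ times the unweighted form at the original point. The infimum of its largest eigenvalue over global minima is therefore $\lambda^{1/L}\widetilde S_{\min}$, which proves both inequalities.

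The limit follows from (2) and the bounds $\mathcal H_q^{2/q}\le\mathcal H_2\le\mathcal H_q\le H$ of Appendix D.3, since $p,q\to2$ as $L\to\infty$. ∎
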